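# Learning Fixed-Order LTI Systems Under Smoothed Heavy-Tailed Noise: Polynomial Time with Resets, Conditionally Hard Without

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a partially observed linear time-invariant (LTI) system together with the distributions of its noise. These distributions determine the optimal filter and controller, which are generally nonlinear, and they enter the likelihood non-convexly. We fix the dimensions and make three assumptions: the noise has bounded variance, the sensor noise has a Gaussian component of standard deviation $\sigma$, and the system matrices and the first $T$ powers of the state matrix have norm at most $\Gamma$. From length-$T$ rollouts started at rest, we learn the law of the whole zero-input output trajectory to Hellinger distance $\varepsilon$, using time and data polynomial in $T,\Gamma,1/\sigma,1/\varepsilon$. Given a bounded moment of any fixed order $q>2$, we also obtain in polynomial time a controller whose quadratic cost is within $\varepsilon$ of that of the optimal nonlinear controller. We then show that resets are essential. Under a standard hardness assumption on noisy XOR equations, no algorithm with these resources can learn such a controller from a single trajectory. This holds for a known second-order system, on instances that one trajectory determines statistically.

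## 1 Introduction

A model is usually identified so that it can be used for prediction and control. Consider the LTI system

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t. \tag{1}
$$

Under Gaussian noise, the system matrices and two covariances suffice for both purposes. Under heavy-tailed noise they do not. A large measurement may be a sensor glitch or a real jump of the state, and the best response depends on the distributions of $w_t$ and $v_t$.

Kanakeri and Mitra [1] showed that the Markov parameters of (1) can be estimated with sub-Gaussian confidence when the noise has only a finite variance. Their data are independent rollouts started from rest. Their motivation is data-driven control, and they leave the single-trajectory setting open. We ask: *Can the remainder of the model, and with it the optimal controller, be learned efficiently? Does the answer depend on having rollouts?*

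The obstacle is computational. Treating a trajectory as an unstructured vector in $\mathbb R^{pT}$ leads to a sample size exponential in $T$. Exploiting (1) avoids this, but the likelihood is then a high-degree polynomial in the unknown noise laws, and a search over a cover of those laws takes exponential time. Our contributions are as follows. All of them concern fixed dimensions and sensor noise with a Gaussian component of size $\sigma$.

- **Polynomial-Time Identification.** For noise of bounded variance, we learn the zero-input trajectory law in time polynomial in the horizon, the accuracy, $1/\sigma$, and a bound $\Gamma$ on the matrices and the powers of $A$ (Theorem 1). Marginally stable systems are covered. No controllability, observability, or identifiability condition is needed. The method is a sequence of concave programs whose errors add and are never amplified.

- **Optimal Nonlinear Control.** With $q>2$ moments, the learned model gives a polynomial-time controller that competes with every causal controller, including those that know the system and the noise laws (Theorem 2).

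- **Hardness Without Resets.** Under the noisy XOR assumption, the same control task cannot be solved from one trajectory in time polynomial in $1/\sigma$ (Theorem 3). The two data models are thus computationally inequivalent.

To our knowledge, these are the first polynomial-time guarantees against the optimal nonlinear controller of (1) with unknown nonparametric noise laws, and the first computational separation of the two data models for linear systems.

**Related Work.** Finite-sample identification is surveyed in [2]. Rollouts are used in [3] for Gaussian noise and in [1, 4] for heavy-tailed noise. Single trajectories with heavy tails are treated in [5, 6]. These works estimate system matrices or Markov parameters. Guarantees for learning to filter or control under partial observation typically assume Gaussian noise [7, 8] or compare with linear controllers [9].

Gaussian-mixture noise models go back to [10]. They have been fitted by Monte Carlo methods [11], without a polynomial-time guarantee. For independent data, fitting a mixing distribution is a convex problem [12] with known rates [13, 14].

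General hidden Markov models are conjecturally hard to learn even from independent rollouts [15]. They become tractable when the learner can sample conditionally on a chosen history [16, 17]. We need no such queries, because linearity makes a reset to one state as useful as a reset to any state.

Our backward recursion is inspired by policy search by dynamic programming [18]. Our selection step follows the robust Hellinger tests of [19, 20], and Lemma 2 uses the standard fast-rate argument for convex models [21]. The form of our hardness argument follows [22].

**Notation.** Constants $c$, and the degrees and coefficients of $\mathrm{poly}(\cdot)$, depend only on the dimensions, $q$, and the cost matrices. They may change between lines. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\mathrm{TV}\le H$ and $H^2\le \mathrm{KL}$. Laws are identified with their densities. A law is *$s$-smooth* if it is the law of $\xi+sg$, with $g$ standard Gaussian and independent of $\xi$.

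## 2 Problem Formulation

In (1), $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $x_0=0$. The horizon is $T\ge2$, and $d=\max\{n,p,2\}$. The matrices and both noise laws are unknown.

**Assumption 1.** The sequences $\{w_t\}$ and $\{v_t\}$ are independent, i.i.d., and zero mean. For a known $q\ge2$, $\mathbb E\|w_t\|^q\le1$ and $\mathbb E\|v_t\|^q\le1$.

**Assumption 2.** The law of $v_t$ is $\sigma$-smooth for a known $\sigma\in(0,1]$.

**Assumption 3.** For a known $\Gamma\ge1$, the norms of $B$, $C$, $D$, and $A^k$ for $0\le k\le T$ are at most $\Gamma$.

The process noise may be discrete or degenerate. If its law is also known to be $\sigma$-smooth, we say that we are in the *smooth case*.

### 2.1 Data collection

A rollout is a run of (1) for $T$ steps from $x_0=0$. Let $z=(z_0,\dots,z_{T-1})$ be its output under zero input, and let $P$ be the law of $z$. For any input, $y=z+\mathbf Gu$, where $\mathbf G$ is the block lower-triangular Toeplitz matrix of the Markov parameters $D,CB,CAB,\dots$

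We collect $N$ rollouts with zero input. For control, we collect $N$ more with unit impulses at time zero, divided evenly among the $m$ input coordinates.

A controller $\pi$ chooses $u_t$ as an arbitrary function of $y_0,\dots,y_{t-1}$. For known $Q\succeq0$ and $R\succ0$, its cost is

$$
J(\pi)=\mathbb E\sum_{t=0}^{T-1}\big(y_t^\top Qy_t+u_t^\top Ru_t\big).
$$

Let $J^*$ be the infimum over all controllers.

**Problem 1.** Construct, in polynomial time, a model $\hat P$ with small $H(P,\hat P)$ and a controller $\hat\pi$ with small $J(\hat\pi)-J^*$.

Two comments are in order.

1. If $\rho(A)\le1$, then $\Gamma$ grows polynomially in $T$. For strictly unstable systems it grows exponentially, as does the factor $\|F\|$ in [1].
2. The learner can enforce Assumption 2 by adding $\mathcal N(0,\sigma^2I)$ noise to its measurements and rescaling by a constant. For arbitrary sensor noise, our results then describe the dithered outputs, and the benchmark is the best controller that uses dithered measurements.

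## 3 Backward Fitting Algorithm

Let $Z_k=(z_0,\dots,z_{k-1})$ have density $p_k$, and let $O_k$ stack $C,CA,\dots,CA^{k-1}$. Since the system starts at rest, $x_1=w_0$. Linearity and time invariance therefore give

$$
Z_{k+1}\overset{d}{=}\big(v_0,\;O_kw_0+Z_k'\big), \tag{2}
$$

where $Z_k'\sim p_k$, and $v_0,w_0,Z_k'$ are independent. Once we have a model of $p_k$, a model of $p_{k+1}$ is *linear* in the law of $w_0$.

Set $N_0=\lfloor N/(T+1)\rfloor$, $\ell=\log(NT\Gamma/\sigma)$ and $M=N_0^{1/\beta}$, where

$$
(\beta,\tau)=\begin{cases}(q+d,\ \sigma)&\text{in the smooth case,}\\ (q+d+qd/2,\ \sigma M^{-q/2})&\text{otherwise.}\end{cases}
$$

The dictionary $\mathcal D(k,s)$ consists of $\mathcal N(0,M^2I_k)$ and all laws $\mathcal N(a,s^2I_k/2)$ with $a\in(s/\ell)\mathbb Z^k$ and $\|a\|\le M$.

Given densities $f_1,\dots,f_K$ and $N_0$ samples, write $f_\lambda=\sum_j\lambda_jf_j$. The routine Fit returns weights that maximize the average of $\log f_\lambda$ over the samples, to within $1/N_0$, on

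$$
\Lambda=\Big\{\lambda:\ \sum_j\lambda_j=1,\ \lambda_j\ge 1/(N_0K)\Big\}.
$$

This is a concave program whose partial derivatives are bounded by $N_0K$, so it is solvable in polynomial time.

**Step 1: Bucketing.** Form disjoint buckets $\mathcal B_0,\dots,\mathcal B_T$ of $N_0$ zero-input rollouts each. Apply Fit to $\mathcal D(p,\sigma)$ and the outputs $z_0$ in $\mathcal B_0$. Call the fitted density $\hat p_1$.

**Step 2: Backward fitting.** Let $\mathcal G$ consist of the pairs $(A',C')$ with entries in $(NT\Gamma/\sigma)^{-3}\mathbb Z$, $\|C'\|\le2\Gamma$, and $\max_{k\le T}\|A'^k\|\le2\Gamma$. For each pair, define $O'_k$ as above. For $k=1,\dots,T-1$, apply Fit to the densities

$$
f_j(\cdot)=\int\hat p_k(\cdot-O_k'w)\,\psi_j(dw),\qquad \psi_j\in\mathcal D(n,\tau),
$$

using the outputs $(z_1,\dots,z_k)$ in $\mathcal B_k$. With the returned weights $\lambda$, set

$$
\hat\mu_k=\sum_j\lambda_j\psi_j,\qquad \hat p_{k+1}(z_0,\cdot)=\hat p_1(z_0)f_\lambda(\cdot).
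$$

The *candidate* $\hat p_T$ is the output density of $(A',C')$ with sensor law $\hat p_1$ and process law $\hat\mu_{T-1-t}$ at time $t$.

**Step 3: Selection.** Return a candidate $\hat P$ that minimizes, to within $1/N_0$, the score

$$
S(g)=\max_{g'}\frac1{N_0}\sum_{z\in\mathcal B_T}\frac{g'(z)-g(z)}{g'(z)+g(z)},
$$

where $g'$ ranges over all candidates.

### 3.1 The controller

Estimate each entry of the Markov parameters from the impulse rollouts by a median of $\lceil c\log(T/\delta)\rceil$ bucket averages, where $\delta$ is the failure probability. This is a simple version of the boosting in [1]. Form $\hat{\mathbf G}$ from these estimates.

Let $\mathbf Q=I_T\otimes Q$ and $\mathbf R=I_T\otimes R$. Factor

$$
\mathbf R+\hat{\mathbf G}^\top\mathbf Q\hat{\mathbf G}=\hat{\mathbf L}^\top\hat{\mathbf L}
$$

with $\hat{\mathbf L}$ lower triangular. Let $\hat{\mathbf W}_t$ be block row $t$ of $\hat{\mathbf W}=\hat{\mathbf L}^{-\top}\hat{\mathbf G}^\top\mathbf Q$.

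At time $t$, the controller knows $\hat z_s=y_s-(\hat{\mathbf G}u)_s$ for $s<t$. Let $\mathrm{clip}$ truncate each coordinate to $[-M,M]$. To accuracy $1/N$, the controller computes

$$
m_t=\mathbb E_{\hat P}\big[\mathrm{clip}(z)\mid z_{<t}=\hat z_{<t}\big],
$$

except that it sets $m_t=0$ if $\|\hat z_{<t}\|_\infty>M$. It then applies

$$
u=-\hat{\mathbf L}^{-1}r,\qquad r_t=\hat{\mathbf W}_tm_t. \tag{3}
$$

This rule is causal because $\hat{\mathbf L}^{-1}$ is lower triangular.

## 4 Finite Sample Analysis

**Theorem 1 (Learning the trajectory law).** *Let Assumptions 1–3 hold, $\delta\in(0,1/e]$, and $N\ge cT$. With probability at least $1-\delta$, Steps 1–3 run in time $\mathrm{poly}(N,T,\Gamma,1/\sigma,1/\delta)$ and*

$$
H^2(P,\hat P)\le cT\left[\big(\sigma^{-d}\ell^{d+2}+T\Gamma^4\big)N_0^{-q/\beta}+\frac{\ell\log(1/\delta)}{N_0}\right]. \tag{4}
$$

*In the smooth case, the term $T\Gamma^4$ is absent.*

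**Theorem 2 (Learning the optimal controller).** *Suppose in addition that $q>2$ and $N\ge cT\log(1/\delta)$. With probability at least $1-\delta$, the controller (3) is constructed in time $\mathrm{poly}(N,T,\Gamma,1/\sigma,1/\delta)$ and satisfies*

$$
J(\hat\pi)-J^*\le \mathrm{poly}(T,\Gamma,1/\sigma)\,\ell^{d+2}\log(1/\delta)\,N^{-(q-2)/\beta}.
$$

*Each input is computed in time $\mathrm{poly}(N,T,\Gamma,1/\sigma)$.*

**Remark 1 (Rates).** The exponents do not depend on $T$. With only a variance bound, (4) decays as $N^{-1/(d+1)}$, or as $N^{-2/(d+2)}$ in the smooth case, up to logarithms. The smooth-case exponent $q/(q+d)$ equals the minimax exponent for the static problem of estimating a $d$-dimensional Gaussian mixture under a $q$-th moment bound [14]. We do not claim that the dependence on $T$, or the exponent outside the smooth case, is optimal.

The proof of Theorem 1 uses four supporting lemmas, proved in Appendix A. Theorem 2 is proved in Appendix B.

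**Lemma 1 (Approximation).** *Let $s\in\{\sigma,\tau\}$ and $k\le d$. For every $s$-smooth law $\mu$ on $\mathbb R^k$ with $q$-th moment at most $c$, some mixture $\mu'$ of $\mathcal D(k,s)$ satisfies $\mathrm{KL}(\mu\|\mu')\le c\ell M^{-q}$.*

**Lemma 2 (Fitting).** *Let $f_1,\dots,f_K$ be positive densities, let the samples be i.i.d. from a law $F$ with all $\mathrm{KL}(F\|f_j)<\infty$, and put $b=\log(N_0K)$. With probability at least $1-\delta$, the output $\hat\lambda$ of Fit satisfies*

$$
\mathrm{KL}(F\|f_{\hat\lambda})\le\min_\lambda\mathrm{KL}(F\|f_\lambda)+cb\,\frac{Kb+\log(1/\delta)}{N_0},
$$

*where the minimum is over all probability vectors.*

**Lemma 3 (Selection).** *Suppose some candidate $g^*$ has $H(P,g^*)\le\eta$. With probability at least $1-\delta$ over $\mathcal B_T$,*

$$
H^2(P,\hat P)\le c\big(\eta^2+\log(|\mathcal G|/\delta)/N_0\big).
$$

**Lemma 4 (Evaluation).** *At any point of norm at most $\bar z$, the densities in Steps 1–3 can be computed to relative error $\gamma$, and the conditional means in Section 3.1 to additive error $\gamma$, in time $\mathrm{poly}(N,T,\Gamma,1/\sigma,\bar z,1/\gamma)$.*

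The next lemma is the center of the argument. It shows that the error of the previous stage is inherited with coefficient exactly one.

**Lemma 5 (No amplification).** *Let $Z$ have a bounded density $f$ and finite variance. Let $\hat Z$ have a density $\hat f$ that is a mixture of translates of $\mathcal N(0,\sigma^2I/2)$. Let $(w,\tilde w)$ be zero mean, square integrable, and independent of $Z$, with $\tilde w\sim\tilde\mu$. Let $w'\sim\mu'$ be independent of $\hat Z$. For any matrices $O,O'$,*

$$
\mathrm{KL}\big(Ow+Z\,\big\|\,O'w'+\hat Z\big)\le\mathrm{KL}(f\|\hat f)+\mathrm{KL}(\tilde\mu\|\mu')+\frac{\mathbb E\|Ow-O'\tilde w\|^2}{\sigma^2}.
$$

*Proof.* Put $\Delta=Ow-O'\tilde w$. By data processing, it suffices to bound the divergence between the pairs $(\tilde w,Ow+Z)$ and $(w',O'w'+\hat Z)$. Apply the chain rule, and then condition also on $w$, which can only increase the divergence by convexity. This gives the upper bound

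$$
\mathrm{KL}(\tilde\mu\|\mu')+\mathbb E\big[\log f(Z)-\log\hat f(Z+\Delta)\big].
$$

The function $\hat f(z)e^{\|z\|^2/\sigma^2}$ is a mixture of exponentials of affine functions, so its logarithm is convex. Since $\Delta$ is zero mean and independent of $Z$, Jensen's inequality gives

$$
\mathbb E\log\hat f(Z+\Delta)\ge\mathbb E\log\hat f(Z)-\mathbb E\|\Delta\|^2/\sigma^2.
$$

Substituting proves the claim. ∎

**Proof of Theorem 1.** Let $(A',C')$ be the entrywise rounding of $(A,C)$ to the grid. Induction on the identity

$$
A'^k-A^k=\sum_{j<k}A'^j(A'-A)A^{k-1-j}
$$

shows that $(A',C')\in\mathcal G$ and that $\|O_k'-O_k\|\le\sigma/\sqrt N$ for $k\le T$. We follow Step 2 for this pair and write $E_k=\mathrm{KL}(p_k\|\hat p_k)$.

Each dictionary has size $K\le c\ell^d\sigma^{-d}N_0M^{-q}$, so $\log(N_0K)\le c\ell$. Consequently, the error in Lemma 1 plus the error in Lemma 2 at confidence $\delta/(3T)$ is at most

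$$
e:=c\sigma^{-d}\ell^{d+2}M^{-q}+c\ell\log(1/\delta)/N_0.
$$

Bucket $\mathcal B_k$ is independent of $\hat p_k$. Hence the conclusion of Lemma 2 holds at all $T$ stages with probability at least $1-\delta/3$. On this event, $E_1\le e$.

For the inductive step, let $w=w_0$. Take $\tilde w=w$ in the smooth case, and otherwise take $\tilde w=w+\tau g$ with $g$ an independent standard Gaussian. In both cases $\tilde w$ is $\tau$-smooth. Let $\mu'$ be its approximation from Lemma 1.

Every component of $\hat p_1$ has covariance at least $\sigma^2I/2$, so Lemma 5 applies with $f=p_k$ and $\hat f=\hat p_k$. Its last term is at most

$$
\vartheta:=1/N+cT\Gamma^4M^{-q},
$$

and the second summand is absent in the smooth case. Combining (2) with Lemmas 2 and 5 gives

$$
E_{k+1}\le E_1+E_k+e+\vartheta.
$$

Therefore $E_T\le T(2e+\vartheta)$. Since $H^2\le\mathrm{KL}$ and $\log|\mathcal G|\le c\ell$, Lemma 3 at confidence $\delta/3$ yields (4).

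It remains to bound the running time. By Markov's inequality, with probability at least $1-\delta/3$ all rollouts have norm at most $\mathrm{poly}(N,T,\Gamma,1/\delta)$. Relative error $1/(10N_0)$ in the densities suffices for Fit and for Step 3. The grid and the dictionaries have polynomial size, so Lemma 4 completes the proof. ∎

**Remark 2 (Role of resets).** Identity (2) says that every rollout contains, after its first step, a translated copy of a shorter rollout. The learner has samples of that shorter rollout. Within one long trajectory, each window instead carries an unknown initial state, and no such samples are available. We now show that this difference cannot be overcome efficiently.

## 5 Hardness from a Single Trajectory

A *planted $k$-XOR equation* for $s\in\{0,1\}^V$ consists of independent uniform indices $i_1,\dots,i_k\in[V]$ and the label

$$
s(i_1)\oplus\cdots\oplus s(i_k)\oplus e,\qquad e\sim\mathrm{Bernoulli}(1/4).
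$$

A *random equation* has the same indices and an independent uniform label.

**Assumption 4 (Noisy XOR).** For every $a>0$ there is an odd $k\ge3$ with the following property. No randomized $\mathrm{poly}(V)$-time algorithm distinguishes $V^a$ planted equations, for a uniform $s$, from $V^a$ random equations with advantage at least $1/2$ for all large $V$.

This is the sparse parity-with-noise assumption with polynomially many equations, originating in [23, 24]. Known polynomial-time attacks need roughly $V^{k/2}$ equations, and there are corresponding sum-of-squares lower bounds [25].

Consider the known system

$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B=0,\quad C=\begin{pmatrix}1&0\end{pmatrix},\quad D=1,\quad Q=R=1. \tag{5}
$$

**Theorem 3 (Hardness without resets).** *Let Assumption 4 hold and fix $q\ge2$. For every integer $a\ge1$ there are $\varepsilon>0$, $T_0$, and process noise laws $\{\mu_s:s\in\{0,1\}^V\}$ with the following properties, where $\sigma=V^{-3}$ and $v_t\sim\mathcal N(0,\sigma^2)$.*

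1. *For large $V$, Assumptions 1–3 hold for (5) with $\Gamma=1$, in the smooth case.*
2. *With unlimited computation, one trajectory of length $1/\sigma$ determines $s$ with probability $1-o(1)$.*
3. *Fix any $T\ge T_0$. Consider a learner that observes one trajectory with inputs of its choice, runs in time $\sigma^{-a}$, and returns a controller that also runs in time $\sigma^{-a}$. No such learner achieves $J(\hat\pi)-J^*\le\varepsilon T$ with probability at least $2/3$ for every $s$ and all large $V$.*

In contrast, take $q=3$, and fix $\varepsilon$ and $T$. For small $\sigma$, Theorem 2 solves the same instances from rollouts in time $\sigma^{-a_0}$, where $a_0$ is an absolute constant.

*Proof.* Let $k$ be given by Assumption 4 for the exponent $3a+1$. Put $\varepsilon=2^{-2k-12}$ and $T_0=2k+4$. Asymptotic notation refers to $V\to\infty$.

**The noise law.** At each time $t$, independently draw a uniform index $i_t\in[V]$, a uniform flag $f_t\in\{0,1\}$, uniform vectors $a_t,\rho_t\in\{0,1\}^k$, and $e_t\sim\mathrm{Bernoulli}(1/4)$. With the convention $a_t(0)=0$, define

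$$
b_t(j)=\begin{cases}a_t(j-1)\oplus s(i_t),&f_t=0,\\ \rho_t(j),&f_t=1,\end{cases}
\qquad \theta_t=f_t(-1)^{a_t(k)\oplus e_t}.
$$

Let $\kappa=\lceil\log^2V\rceil$. Given these variables, draw $\alpha_t(j)$ and $\alpha_t'(j)$ independently from $\mathrm{Bin}(\kappa,1/2)$, conditioned to have parities $a_t(j)$ and $b_t(j)$, respectively. Encode them as the integers

$$
U_t=\sum_{j=1}^k\alpha_t(j)(2\kappa+1)^{j-1}+(2\kappa+1)^k(f_t+2i_t-2),\qquad
U_t'=\sum_{j=1}^k\alpha_t'(j)(2\kappa+1)^{j-1}.
$$

Both are at most $V^{3/2}$ for large $V$. Their means do not depend on $s$, because each conditioned binomial has mean $\kappa/2$. Let $\mu_s$ be the law of

$$
w_t=\Big(V^{-2}(U_t-\mathbb EU_t),\ \ \tfrac12\theta_t+V^{-2}(U_t'-\mathbb EU_t')\Big)+\sigma g_t,
$$

where $g_t$ is an independent standard Gaussian vector. The vectors $w_t$ are i.i.d. and zero mean, and part 1 follows.

**What the output reveals.** For $t\ge1$,

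$$
z_{t+1}=\tfrac12\theta_{t-1}+V^{-2}(U_t+U_{t-1}')+\text{known constant}+\mathcal N(0,3\sigma^2), \tag{6}
$$

with independent Gaussian terms. The output $z_1$ contains only $U_0$, a constant, and Gaussian noise, while $z_0$ is pure noise. The addition $U_t+U'_{t-1}$ has no carries. Thus, except with probability $e^{-\Omega(V^2)}$, rounding $z_{t+1}$ recovers $\theta_{t-1}$, $i_t$, $f_t$, and the digits $\alpha_t(j)+\alpha'_{t-1}(j)$.

The parities of these digits form the vector $r_t=a_t\oplus b_{t-1}$, where $b_{-1}=0$. We claim that the digits reveal essentially nothing else. A binomial conditioned on parity $h$ has generating function

$$
2^{-\kappa}\big[(1+x)^\kappa+(-1)^h(1-x)^\kappa\big].
$$

The product of two such functions, with parities $h$ and $h'$, is

$$
4^{-\kappa}\big[(1+x)^{2\kappa}+(-1)^{h+h'}(1-x)^{2\kappa}\big]+4^{-\kappa}\big[(-1)^h+(-1)^{h'}\big](1-x^2)^\kappa.
$$

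The coefficients of the last term have absolute sum at most $2^{1-\kappa}$. Hence, given all indices and bits, each digit with $t\ge1$ is within total variation $2^{-\kappa}$ of $\mathrm{Bin}(2\kappa,1/2)$ conditioned on parity $r_t(j)$. The digits are conditionally independent. Over polynomially many steps, we may therefore generate them from the $r_t$ alone, with total variation error $o(1)$. The digits at $t=0$ can be generated exactly from $r_0=a_0$.

**The labels.** Given all $(i_t,f_t,e_t,\rho_t)$, the map from $(a_t)$ to $(r_t)$ is a triangular bijection. So the $r_t$ are uniform and independent of those variables. At a time $t$ with $f_t=1$, there are three possibilities.

- If $t\ge k$ and the preceding $k$ flags are zero, unrolling the recursion gives
$$
a_t(k)=\bigoplus_{j=0}^{k-1}r_{t-j}(k-j)\ \oplus\ \bigoplus_{j=1}^ks(i_{t-j}). \tag{7}
$$
Up to the known bits $r$, the sign of $\theta_t$ is the label of a planted equation. Different flagged times use disjoint sets of times $t-j$, so these equations are independent.
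- If the most recent flag was at time $t-j$ with $j\le k$, the unrolled expression contains $\rho_{t-j}(k-j+1)$. This bit enters no other label, so $\theta_t$ is an independent uniform sign.
- Otherwise $t<k$, and this is the first flag. This case contributes at most one exceptional bit to the entire trajectory.

A trajectory of length $V^3$ thus supplies $\Omega(V^3)$ planted equations with probability $1-o(1)$. Since $k$ is odd, any $s'\ne s$ changes the parity of a random index tuple with probability at least $1/V$. By a Chernoff bound, the assignment satisfying the most equations equals $s$, except with probability $2^Ve^{-\Omega(V^2)}+o(1)$. This proves part 2.

**A good controller predicts parities.** For (5), the stage cost is $2(u_t+z_t/2)^2+z_t^2/2$. Writing $m_t^*=\mathbb E[z_t\mid z_{<t}]$, we get

$$
J(\hat\pi)-J^*=\tfrac12\sum_t\mathbb E(2u_t+m_t^*)^2. \tag{8}
$$

For $k\le t\le T-3$, let $\mathcal A_t$ be the event that $f_t=1$ and that the flags vanish at times $0,\dots,k-1$ and $t-k,\dots,t-1$. Its probability is at least $2^{-2k-1}$. Put $\chi_t=(-1)^{a_t(k)}$.

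By decoding and (7), the variables $1_{\mathcal A_t}$ and $\chi_t1_{\mathcal A_t}$ agree with functions of $z_{\le t+1}$ with probability $1-o(1)$. Also, $e_t$ is independent of $(z_{\le t+1},f_t,\chi_t)$. It follows from (6) that

$$
\mathbb E\big[(m^*_{t+2}-\chi_t/4)^21_{\mathcal A_t}\big]=o(1).
$$

Guess $\chi_t=1$ if $u_{t+2}<0$, and $\chi_t=-1$ otherwise. A wrong guess forces $|2u_{t+2}+\chi_t/4|\ge1/4$. Hence

$$
\mathbb P(\text{wrong guess},\ \mathcal A_t)\le32\,\mathbb E(2u_{t+2}+m_{t+2}^*)^2+o(1).
$$

There are at least $T/2$ admissible values of $t$. If (8) is at most $\varepsilon T$, the error probability given $\mathcal A_t$, averaged over $t$, is at most $2^{2k+8}\varepsilon+o(1)=1/16+o(1)$. The guess then predicts the noisy label with probability at least $11/16-o(1)$.

**The distinguisher.** Suppose a learner contradicts part 3. Given a list of equations, simulate a trajectory of length $\sigma^{-a}$ as follows. Draw the flags and the $r_t$ uniformly. Fill each window of type (7) with a fresh equation, and draw all other indices and signs uniformly. Generate the digits from the $r_t$ and form the outputs by (6). The learner's inputs are handled through $y_t=z_t+u_t$.

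Run the learner with the same random coins for both values of the exceptional bit, enforcing its time limit and those of its controllers. For planted equations, one of these two runs has the correct distribution up to total variation $o(1)$.

Test each of the two controllers $V$ times. In each test, choose $t$ uniformly and simulate a rollout conditioned on $\mathcal A_t$, using fresh equations. Such a rollout has no exceptional bit. Use $u_{t+2}$ and (7) to guess the label of the last equation, which the controller has not seen. Accept if either controller guesses at least $60\%$ of its labels correctly.

By Hoeffding's inequality, planted equations are accepted with probability at least $2/3-o(1)$. Random labels are independent of the guesses, so random equations are accepted with probability $o(1)$. The procedure takes polynomial time and uses at most $V^{3a}+2TV\le V^{3a+1}$ equations. This contradicts Assumption 4. ∎

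## 6 Conclusion and Future Work

In fixed dimension, with smoothed sensor noise and polynomially bounded dynamics, rollouts from rest allow the trajectory law of an LTI system to be learned in polynomial time under a variance bound. Any higher moment also gives a nearly optimal nonlinear controller. Under the noisy XOR assumption, the corresponding control guarantee is impossible from a single trajectory.

Three questions remain. Our hardness result lets $\sigma$ tend to zero, so the single-trajectory complexity at fixed $\sigma$ is open. Our grid over $(A,C)$ is polynomial but large, and a spectral estimate might replace it. Finally, it would be useful to know how accurate a reset must be for backward fitting to succeed.

## A Proofs of Lemmas 1–4

### A.1 Proof of Lemma 1

Write $\mu$ as the law of $\xi+sg$. Let $\phi_t$ be the density of $\mathcal N(0,tI_k)$, and put $h=s/\ell$. For $t\ge s^2/4$, Poisson summation gives

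$$
h^k\sum_{a\in h\mathbb Z^k}\phi_t(a-u)=1+O(e^{-4\ell^2})
$$

uniformly in $u$. Define a probability vector on $h\mathbb Z^k$ by $\omega(a)\propto\mathbb E\phi_{s^2/2}(a-\xi)$, and set $\bar\mu=\sum_a\omega(a)\mathcal N(a,s^2I/2)$. The identity

$$
\phi_{s^2/2}(x-a)\,\phi_{s^2/2}(a-\xi)=\phi_{s^2}(x-\xi)\,\phi_{s^2/4}\big(a-(x+\xi)/2\big)
$$

shows that $|\mu/\bar\mu-1|\le1/N$ everywhere. In particular, Jensen's inequality gives $\sum_a\omega(a)\|a\|^q\le c$.

Obtain $\mu'$ from $\bar\mu$ by replacing each component with $\|a\|>M$ by $\mathcal N(0,M^2I)$. By convexity of KL and the formula for Gaussian divergences,

$$
\mathrm{KL}(\bar\mu\|\mu')\le\sum_{\|a\|>M}\omega(a)\big(c\ell+\|a\|^2/M^2\big)\le c\ell M^{-q}.
$$

Finally, let $\varphi(t)=t-1-\log t\ge0$. Then

$$
\mathrm{KL}(\mu\|\mu')=\mathbb E_\mu\log\frac{\mu}{\bar\mu}+\mathbb E_\mu\varphi\Big(\frac{\mu'}{\bar\mu}\Big)+\mathbb E_\mu\Big(1-\frac{\mu'}{\bar\mu}\Big)\le\frac2N+2\,\mathrm{KL}(\bar\mu\|\mu').
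$$

Since $1/N\le M^{-q}$, the claim follows. ∎

### A.2 Proof of Lemma 2

Let $\lambda^*$ minimize $\mathrm{KL}(F\|f_\lambda)$ over $\Lambda$. Mixing any probability vector with the uniform vector, with weight $1/N_0$, puts it in $\Lambda$. So restricting to $\Lambda$ costs at most $2/N_0$.

For $\lambda\in\Lambda$, put $X_\lambda=\log(f_{\lambda^*}/f_\lambda)$, and note that $|X_\lambda|\le b$. First-order optimality of $\lambda^*$ gives $\mathbb Ee^{-X_\lambda}\le1$. From the inequality $x^2\le(2+|x|)(e^{-x}-1+x)$, we obtain

$$
\mathbb EX_\lambda^2\le(2+b)\,\mathbb EX_\lambda.
$$

Cover $\Lambda$ by cubes of side $1/(N_0^2K)$, and choose a point of $\Lambda$ in each cube that meets it. There are at most $e^{cKb}$ such points. Within a cube, $\log f_\lambda$ varies by at most $1/N_0$ uniformly. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, every $\lambda\in\Lambda$ satisfies

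$$
\widehat{\mathbb E}X_\lambda\ge\tfrac12\mathbb EX_\lambda-cb\big(Kb+\log(1/\delta)\big)/N_0,
$$

where $\widehat{\mathbb E}$ denotes the sample average. For $\lambda=\hat\lambda$, the left side is at most $1/N_0$. Since $\mathbb EX_{\hat\lambda}=\mathrm{KL}(F\|f_{\hat\lambda})-\mathrm{KL}(F\|f_{\lambda^*})$, the claim follows. ∎

### A.3 Proof of Lemma 3

For a candidate $g$, define

$$
\xi_g=\frac{g^*-g}{g^*+g},\qquad \chi_g=\int\frac{(g^*-g)^2}{g^*+g}\ge H^2(g^*,g).
$$

Then $|\xi_g|\le1$, $\mathbb E_{g^*}\xi_g=\chi_g/2$, and $\mathbb E_{g^*}\xi_g^2\le\chi_g$. The pointwise bound $P\le2g^*+2(\sqrt P-\sqrt{g^*})^2$ and Cauchy–Schwarz give

$$
\mathbb E_P\xi_g^2\le2\chi_g+2\eta^2,\qquad |\mathbb E_P\xi_g-\chi_g/2|\le\eta\sqrt{6\chi_g+4\eta^2}.
$$

Put $\zeta=c\big(\eta^2+\log(|\mathcal G|/\delta)/N_0\big)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ we have $\widehat{\mathbb E}\xi_g\ge\chi_g/4-\zeta$ for all $g$.

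It follows that $S(g^*)\le\zeta$ and $S(\hat P)\ge\chi_{\hat P}/4-\zeta$. Thus $\chi_{\hat P}\le8\zeta+4/N_0$, and the triangle inequality finishes the proof. ∎

### A.4 Proof of Lemma 4

Here "polynomial" refers to the parameters listed in the lemma. Every density in question has the form

$$
\mathbb E\prod_t\hat p_1(z_t-C'x_t),\qquad x_{t+1}=A'x_t+w_t,\quad x_0=0,
$$

with at most $T$ factors and independent $w_t$ drawn from mixtures of $\mathcal D(n,\tau)$. We have

$$
\hat p_1\le c\sigma^{-p},\qquad \|\nabla\log\hat p_1(v)\|\le2(\|v\|+M)/\sigma^2,\qquad \log\hat p_1(v)\ge-\mathrm{poly}\cdot(1+\|v\|^2).
$$

By Jensen's inequality, the density is at least $e^{-\mathrm{poly}}$. The $w_t$ have Gaussian tails. Restricting them to a cube of sufficiently large polynomial radius therefore changes the density by a relative amount at most $\gamma/3$.

On that cube, round both $A'x_t$ and $w_t$ to $h\mathbb Z^n$ at every step. Since $\|A'^j\|\le2\Gamma$, every state moves by at most $cT\Gamma h$. The logarithm of the integrand changes by at most $h\cdot\mathrm{poly}$. An inverse-polynomial $h$ makes this at most $\gamma/3$.

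The rounded states form a Markov chain on polynomially many lattice points. Its transition probabilities are sums of Gaussian probabilities of boxes. The forward algorithm for hidden Markov models evaluates the expectation in polynomial time, and polynomially many bits of precision suffice.

A conditional mean of a clipped future output is a ratio of two such expectations. The numerator has one extra factor, a coordinate of $\mathbb E_{v\sim\hat p_1}\mathrm{clip}(C'x_s+v)$. This factor is bounded by $M$ and is $2\Gamma$-Lipschitz in $x_s$. The same computation, with $\gamma/(cM)$ in place of $\gamma$, gives the required additive accuracy. ∎

## B Proof of Theorem 2

Write $\lesssim$ for inequality up to a factor $\mathrm{poly}(T,\Gamma,1/\sigma)$. We have $\mathbb E\|z\|^q\lesssim1$. Chebyshev's inequality within each bucket, and Hoeffding's inequality across buckets, give

$$
\epsilon^2:=\|\hat{\mathbf G}-\mathbf G\|^2\lesssim\log(1/\delta)/N\lesssim1
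$$

with probability at least $1-\delta/2$. Fix training data for which this bound holds and Theorem 1 holds at confidence $\delta/2$. All expectations below concern a fresh rollout.

**Reduction to prediction.** We use the classical causal factorization [26]. Under any controller, $y_{<t}$ and $z_{<t}$ generate the same σ-field $\mathcal F_t$. Controllers of finite cost therefore correspond to the Hilbert space $\mathcal U$ of square-integrable sequences with $u_t$ measurable with respect to $\mathcal F_t$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$.

Put $\mathbf S=\mathbf R+\mathbf G^\top\mathbf Q\mathbf G$. The optimal input $u^*$ solves $\Pi(\mathbf Su^*+\mathbf G^\top\mathbf Qz)=0$, and

$$
J(u)-J^*=\mathbb E(u-u^*)^\top\mathbf S(u-u^*)\lesssim\mathbb E\|u-u^*\|^2.
$$

Define $\hat{\mathbf S}$ and $u^\circ$ in the same way, with $\hat{\mathbf G}$ in place of $\mathbf G$ and the same $z$. Completing the square shows that $u^\circ$ minimizes $\mathbb E\|\hat{\mathbf L}u+\hat{\mathbf W}z\|^2$. Since $\hat{\mathbf L}$ is a bijection of $\mathcal U$,

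$$
u^\circ=-\hat{\mathbf L}^{-1}r^\circ,\qquad r_t^\circ=\hat{\mathbf W}_t\,\mathbb E[z\mid\mathcal F_t].
$$

Here $\|\hat{\mathbf L}^{-1}\|\le c$ and $\|\hat{\mathbf W}\|\lesssim1$. Subtracting the two optimality conditions gives

$$
\Pi\mathbf S(u^\circ-u^*)=\Pi\big[(\mathbf S-\hat{\mathbf S})u^\circ+(\mathbf G-\hat{\mathbf G})^\top\mathbf Qz\big].
$$

Take the inner product with $u^\circ-u^*$ and use $\mathbf S\succeq\mathbf R$. This yields $\mathbb E\|u^\circ-u^*\|^2\lesssim\epsilon^2$. Comparing $u^\circ$ with (3), we conclude that

$$
J(\hat\pi)-J^*\lesssim\epsilon^2+\sum_t\mathbb E\big\|m_t-\mathbb E[z\mid\mathcal F_t]\big\|^2. \tag{9}
$$

**The closed-loop law.** Clipping ensures that $\|u\|\lesssim M$ on every path. Hence $\hat z=z+(\mathbf G-\hat{\mathbf G})u$ satisfies $\|\hat z-z\|\lesssim\epsilon M$. Also, $\hat z_{<t}$ generates $\mathcal F_t$.

Let $\tilde P$ be the law of $\hat z$. Condition on all the noise except the Gaussian component of the sensor noise. The shift $\hat z_t-z_t$ is a function of $\hat z_{<t}$, so the chain rule for Gaussian shifts and convexity of KL give

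$$
H^2(\tilde P,P)\le\mathrm{KL}(\tilde P\|P)\le\frac{\mathbb E\|\hat z-z\|^2}{2\sigma^2}\lesssim\epsilon^2M^2. \tag{10}
$$

**The prediction error.** Each summand in (9) has four contributions, apart from the numerical error $N^{-2}$.

1. Replacing $z$ by $\mathrm{clip}(z)$ costs $\mathbb E\|z-\mathrm{clip}(z)\|^2\lesssim M^{2-q}$.

2. Replacing $\mathrm{clip}(z)$ by $\mathrm{clip}(\hat z)$ costs $\lesssim\epsilon^2M^2$.

3. Replacing the conditional law under $\tilde P$ by that under $\hat P$ costs $\lesssim M^2H^2(\tilde P,\hat P)$. To see this, use $\mathrm{TV}\le H$ and
$$
\mathbb E_{\tilde P}H^2\big(\tilde P(\cdot\mid\hat z_{<t}),\hat P(\cdot\mid\hat z_{<t})\big)\le4H^2(\tilde P,\hat P).
$$
This inequality is the triangle inequality applied to the law that has the marginal of $\tilde P$ and the conditional of $\hat P$.

4. Setting $m_t=0$ after a large observation costs $\lesssim M^2\tilde P(\|\hat z\|_\infty>M)$. For any event $E$, we have $\tilde P(E)\le2P(E)+2H^2(\tilde P,P)$. So this cost is $\lesssim M^{2-q}+M^2H^2(\tilde P,P)$.

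Combining these bounds with (9) and (10) gives

$$
J(\hat\pi)-J^*\lesssim M^{2-q}+M^2H^2(P,\hat P)+\epsilon^2M^4.
$$

Theorem 1 gives $H^2(P,\hat P)\lesssim\ell^{d+2}\log(1/\delta)M^{-q}$. Since $\beta\ge q+2$, we also have

$$
\epsilon^2M^4\lesssim\log(1/\delta)M^{4-\beta}\le\log(1/\delta)M^{2-q}.
$$

Substituting $M=N_0^{1/\beta}$ proves the cost bound. The controller evaluates $\hat P$ only at histories with entries bounded by $M$, so Lemma 4 gives its running time. ∎
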